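# A half-moment stability threshold for Elastic Averaging SGD with many workers

Claude

*Autonomous unpublished manuscript*

## Abstract

Elastic Averaging SGD (*EASGD*) has two known guarantees on quadratic objectives with fixed curvature. Its round-robin stability condition does not involve the number of workers $p$, and the mean squared error of its center variable is of order $1/p$. We study how far these guarantees extend when the curvature is sampled, as in least squares. We assume bounded, uniformly invertible gradient steps and non-degenerate, irreducible sampling. The master's moving rate and the communication period are fixed, and $p$ is large.

In both the synchronous and the round-robin scheme, *EASGD* is almost surely stable if the moment of order $1/2$ of single-worker *SGD* decays exponentially. It diverges if that moment grows exponentially, and we find the limiting rate of divergence. The elastic force can therefore make workers diverge although each converges alone, even when the learning rate is arbitrarily small relative to the mean curvature.

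In the divergent regime, every master that is linear in the newest messages, with weights at least of order $1/p$, amplifies the error superpolynomially with high probability. A synchronous median master is stable. When *SGD* has tail index $\kappa\in(1/2,2)$, the stationary error of the synchronous center has scale $p^{1/\kappa-1+o(1)}$.

## 1 Introduction

Coupling parallel *SGD* workers is expected to make them more stable. Zhang, Choromanska and LeCun [1] made this precise for *EASGD*, in which a symmetric force links each worker to a center variable. On a quadratic with fixed curvature the updates are symmetric linear maps, and this gives a round-robin stability condition that is the same for all $p$. With additive noise they also obtain a mean squared error of order $1/p$ for the synchronous center.

Sampling a mini-batch also samples the curvature. A convergent *SGD* run then makes rare large excursions, whose size has a power-law tail with some index $\kappa$ [4, 5, 6]. In this paper we show that the elastic force can turn these excursions into exponential divergence. Under the assumptions of Section 2, and with the scaling $\alpha=\beta/p$ of [1], the transition for large $p$ is at $\kappa=1/2$.

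Informally, the value $1/2$ comes from the symmetry of the force. A disturbance is attenuated by $1/p$ on its way to the master and by $1/p$ again on its way back. It then reaches $p$ workers, one of which amplifies it by about $p^{1/\kappa}$. The gain per cycle is $p^{1/\kappa-2}$. The difficulty is to exclude cancellations: the expanding steps reverse signs, the matrices do not commute, and the workers are never reset. Our main tool is a growth estimate that holds simultaneously for all trajectories of the center. For this reason it also applies to a large class of masters.

Subsequent analyses of *EASGD* use second moments, either in a scalar model of multiplicative noise [2] or under variance and step-size bounds [3]. The closest work in optimization is [7], on heavy tails in decentralized *SGD*. It bounds the Lyapunov exponent from above by a one-step norm and expands a proxy for the tail index on a fixed network. For a single worker, [8] relates the Lyapunov exponent to the minima that *SGD* can reach.

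Growth caused by weak coupling is known in other fields. For positive $2\times2$ matrices, a coupling $\epsilon$ raises the exponent by order $\epsilon^{2\kappa}$ when $\kappa<1$ [9, 10]. The competition between such a gain and a linear loss appears in [11] for nonnegative matrices of fixed size. Growth rates given by fractional moments, and the technique behind our upper bound, are familiar from directed polymers [12, 13]. Related effects have been studied non-rigorously for globally coupled maps [14], and rigorously for sums of independent Gaussian matrix products [15]. These results do not cover signed matrix products with feedback among a growing number of workers.

Section 2 gives the assumptions and Section 3 the update rules. Section 4 states the results, Section 5 gives explicit examples and Section 6 lists what remains open. The Supplement contains the proofs.

## 2 Problem setting

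We minimize a quadratic on $\mathbb R^d$ with minimizer $x^*=0$. At its step $t$, worker $i$ observes
$$g^i_t(x)=H^i_tx-\xi^i_t .$$
The pairs $(H^i_t,\xi^i_t)$ are i.i.d. copies of $(H,\xi)$. The matrix $H$ is symmetric positive semidefinite with $A=\mathbb EH\succ0$, and $\xi$ is bounded with mean zero. The quadratic analysis of [1] takes $H=A$.

Except in Section 4.3 we set $\xi=0$. This describes a model that fits the data exactly. For general $\xi$ it describes the difference of two *EASGD* runs that use the same mini-batches.

Let $\eta>0$ be the learning rate and $M=I-\eta H$. We assume throughout:

- **(A1)** $\|M\|\le L$ and $\|M^{-1}\|\le L$ almost surely, for some $L$.
- **(A2)** For every $u\ne0$, the vector $Hu$ is not almost surely constant.
- **(A3)** No subspace other than $\{0\}$ and $\mathbb R^d$ is almost surely invariant under $H$.

For example, let $H=\phi\phi^T$ with $\phi$ drawn from a finite set of nonzero vectors spanning $\mathbb R^d$, $d\ge2$. The assumptions hold if $\eta\|\phi\|^2\neq1$ on this set and the set does not split into two orthogonal groups. For $d=1$, (A2) says that $H$ is random and (A3) is vacuous.

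For i.i.d. copies of $M$, put $\Pi_n=M_{n-1}\cdots M_0$ and
$$\Gamma(s)=\lim_{n\to\infty}\frac1{ns}\log\mathbb E\|\Pi_n\|^s,\qquad s>0 .$$
The limit exists by submultiplicativity. By Hölder's inequality $\Gamma$ is nondecreasing and $s\Gamma(s)$ is convex, so $\Gamma$ is continuous. For $d=1$ we have $\Gamma(s)=s^{-1}\log\mathbb E|1-\eta H|^s$.

The *tail index* is $\kappa=\sup\{s>0:\Gamma(s)<0\}$, with $\sup\emptyset=0$. If $\kappa>0$, single-worker *SGD* converges exponentially, almost surely. If $0<\kappa<\infty$, convexity shows that $\Gamma(s)$ has the sign of $s-\kappa$.

## 3 Update rules

Fix the moving rate $\beta\in(0,1)$ and the communication period $\tau\ge1$. The *exchange times* are $0,\tau,2\tau,\dots$ Put $\alpha_t=\alpha$ at exchange times and $\alpha_t=0$ otherwise. At an exchange, worker $i$ sends $x^i_t$ and reads a value $c^i_t$ of the center:
$$x^i_{t+1}=x^i_t-\eta g^i_t(x^i_t)-\alpha_t(x^i_t-c^i_t),\tag{1}$$
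$$c^i_t=\Big(1-\sum_{j<i}w_{ij}\Big)\tilde x_t+\sum_{j<i}w_{ij}x^j_t,\tag{2}$$
$$\tilde x_{t+\tau}=\Big(1-\sum_jw_j\Big)\tilde x_t+\sum_jw_jx^j_t.\tag{3}$$

In the *synchronous* scheme, $w_{ij}=0$ and $w_j=\beta/p$. In the *round-robin* scheme, the workers move the center one after another at rate $\beta/p$. This gives
$$w_{ij}=\frac\beta p\Big(1-\frac\beta p\Big)^{i-1-j},\qquad w_j=\frac\beta p\Big(1-\frac\beta p\Big)^{p-j}.$$
In both schemes $c^1_t=\tilde x_t$, every nonzero weight lies in $[\beta(1-\beta)/p,\ 1/p]$, and
$$1-\sum_{j<i}w_{ij}\ge1-\beta,\qquad 1-\beta\le1-\sum_jw_j\le e^{-\beta}.\tag{4}$$

To isolate the role of symmetry we take
$$\alpha=\beta p^{-a},\qquad s_*=\frac1{1+a},$$
for a fixed $a>0$. **EASGD is the symmetric case $a=1$, for which $s_*=1/2$.**

At exchange times we write
$$X_t=(x^1_t,\dots,x^p_t,\tilde x_t),\qquad m_t=\max_i\|x^i_t\|,\qquad \|X_t\|=\max(m_t,\|\tilde x_t\|).$$
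Limits in $t$ are taken along these times.

## 4 Stability analysis with many workers

### 4.1 The threshold

**Theorem 4.1.** *Consider either scheme. For every $\varepsilon>0$ there is $p_0$ such that for all $p\ge p_0$ and all $X_0\ne0$, almost surely*
$$\Gamma(s_*)-\varepsilon\le\liminf_{t\to\infty}\frac{\log\|X_t\|}t\le\limsup_{t\to\infty}\frac{\log\|X_t\|}t\le\max\Big\{\Gamma(s_*),-\frac\beta\tau\Big\}+\varepsilon .$$
*The lower bound also holds for $\limsup_t t^{-1}\log\|\tilde x_t\|$.*

For large $p$, *EASGD* thus converges if $\Gamma(1/2)<0$. It diverges if $\Gamma(1/2)>0$, at a rate tending to $\Gamma(1/2)$. In one dimension the stability condition is, apart from the case of equality,
$$\mathbb E\sqrt{|1-\eta H|}<1 .$$
The condition does not involve $\beta$, $\tau$ or the scheme. Breaking the symmetry does change it, and every threshold $s_*\in(0,1)$ occurs for some $a$.

The instability persists near the minima of non-convex losses.

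**Corollary 4.1.** *Run EASGD with gradients $\nabla f(x,\zeta)$ on i.i.d. samples $\zeta$. Suppose that*
$$\|\nabla f(x,\zeta)-H(\zeta)(x-x^*)\|\le K\|x-x^*\|^2$$
*in a neighborhood of $x^*$, uniformly in $\zeta$, where $H$ is as in Section 2 and $\Gamma(1/2)>0$. For every large $p$ there is a ball around $X^*=(x^*,\dots,x^*)$ which the iterates leave almost surely from every starting point other than $X^*$.*

Almost surely, then, the iterates do not converge to $X^*$ unless they hit it exactly. With enough workers, *EASGD* rejects some minima that are linearly stable for both gradient descent and *SGD*.

### 4.2 Changing the master

One might try to remove the instability with momentum at the master, a longer memory, or a tree of centers as in [2]. To cover such changes, fix $b>0$ and replace (3) by
$$\tilde x_{t+\tau}=\sum_jw_{j,t}\,x^j_t+Z_t,\qquad |w_{j,t}|\ge b/p.\tag{5}$$
Here $w_{j,t}$ and $Z_t$ are arbitrary measurable functions of the messages sent before time $t$, and of randomness independent of the workers' mini-batches. They may be nonlinear, and they may depend on $p$, on the law of $H$ and on $x^*$. Rule (3) is a special case.

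**Theorem 4.2.** *Let $0<\ell<\Gamma(s_*)$. There are $\varepsilon>0$ and $p_0$ such that for all $p\ge p_0$, either reading rule (2), every master (5) and every initial state with $m_0>0$,*
$$\mathbb P\big(m_t\ge e^{\ell t}m_0\text{ for some }t\ge p^\varepsilon\big)\ge1-p^{-\varepsilon}.$$

Every such master amplifies the initial error by at least $\exp(\ell p^\varepsilon)$ with high probability. Linearity in the newest messages cannot be dropped from this statement. The coordinate-wise median, a standard robust aggregator [16], is stable for every positive tail index.

**Theorem 4.3.** *In the synchronous scheme, replace (3) by*
$$\tilde x_{t+\tau}=(1-\beta)\tilde x_t+\beta\operatorname{med}(x^1_t,\dots,x^p_t).$$
*If $\kappa>0$, then for all large $p$ and all $X_0$, almost surely $X_t\to0$ exponentially.*

### 4.3 Error of the center variable

We now restore the additive noise. As in the $1/p$ result of [1], we take synchronous *EASGD* with $\tau=1$.

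**Theorem 4.4.** *Let $\kappa>1/2$ and $\mathbb P(\xi\ne0)>0$. For large $p$, the state converges in distribution to a unique stationary law. Let $\tilde x_\infty$ be the center under this law.*

1. *If $1/2<s\le2$ and $s<\kappa$, then $\mathbb E\|\tilde x_\infty\|^s=O(p^{1-s})$.*
2. *If $\kappa<2$, then for every $\varepsilon>0$,*
$$\lim_{p\to\infty}\mathbb P\big(\|\tilde x_\infty\|>p^{1/\kappa-1+\varepsilon}\big)=0,\qquad\liminf_{p\to\infty}\mathbb P\big(\|\tilde x_\infty\|\ge p^{1/\kappa-1-\varepsilon}\big)>0 .$$

Together with Theorem 4.1, this gives four regimes.

| Tail index of *SGD* | Synchronous *EASGD* for large $p$ |
|---|---|
| $\kappa>2$ | The mean squared error is $O(1/p)$, as in [1]. |
| $1<\kappa<2$ | The error decreases more slowly, at scale $p^{1/\kappa-1}$. |
| $1/2<\kappa<1$ | The method is stable, but the error grows at scale $p^{1/\kappa-1}$. |
| $0<\kappa<1/2$ | Two runs from different states, on the same data, separate exponentially. |

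## 5 Examples

**Four data points.** Let $d=1$, and let $\eta H$ be uniform on the list $(\frac12,\frac12,\frac12,5)$. Then $\eta A=13/8$. The fixed-curvature round-robin condition of [1] is
$$\eta A\le2,\qquad\alpha\le\frac{4-2\eta A}{4-\eta A}=\frac6{19},$$
and it holds for all $p\ge4$. Gradient descent converges. So does *SGD*, because $\mathbb E\log|M|=-\frac14\log2$. However,
$$e^{\Gamma(1/2)}=\Big(\frac3{4\sqrt2}+\frac12\Big)^2\approx1.06 .$$
With many workers, *EASGD* grows by about six percent per step.

**Small learning rates.** Let $\eta H=1+K^2$ with probability $K^{-3}$, and $\eta H=K^{-2}$ otherwise. As $K\to\infty$,
$$\eta A=O(K^{-1}),\qquad\mathbb E\log|M|=-K^{-2}+O(K^{-3}\log K),\qquad\mathbb E|M|^{1/2}=1+\tfrac12K^{-2}+O(K^{-3}).$$
For large $K$, *SGD* converges and *EASGD* with enough workers diverges. No positive upper bound on $\eta A$ guarantees stability for all $p$, even when combined with convergence of each worker alone.

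## 6 Conclusion

With sampled curvature, the symmetry of the elastic force places the many-worker stability threshold at the moment of order $1/2$. Masters of the form (5) cannot prevent the resulting amplification, while a synchronous median master is stable.

The results assume (A1)–(A3), keep $\beta$ and $\tau$ fixed, and give no explicit value of $p_0$. We have not treated the critical case $\Gamma(1/2)=0$, exchange orders that change over time, or momentum at the workers.

---

# Supplementary Material

## 7 Proofs

Positive constants $c,C$ may change from line to line. They depend on the fixed parameters, but not on $p$, the initial state or the choice of master. We take $p$ large, so that $\alpha$ is small and $\|(M-\alpha I)^{-1}\|\le2L$.

We often compare two copies of the system that differ in one independently resampled mini-batch. The copies have the same law. Hence, if with probability at least $q$ one of them has a given property, the original has it with probability at least $q/2$.

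For an independent copy $M'$ of $M$, the function $u\mapsto\mathbb E\|(M-M')u\|^2$ has a positive minimum on the unit sphere, by (A2). Since $M$ is bounded, there is $c_0>0$ with
$$\mathbb P\big(\|(M-M')u\|\ge c_0\|u\|\big)\ge c_0\qquad\text{for all }u.\tag{6}$$

### 7.1 One worker

For a deterministic sequence $(\alpha_k)$, write
$$\Pi^\alpha_n=(M_{n-1}-\alpha_{n-1}I)\cdots(M_0-\alpha_0I).$$
Both lemmas below hold uniformly over sequences with values in $[0,\bar\alpha]$, for some $\bar\alpha>0$.

**Lemma 7.1.** *If $\theta>\Gamma(s)$, then $\mathbb E\|\Pi^\alpha_n\|^s\le Ce^{s\theta n}$.*

*Proof.* Choose $n_0$ with $\mathbb E\|\Pi_{n_0}\|^s<e^{s\theta n_0}$. By (A1) this strict inequality persists for $\Pi^\alpha_{n_0}$ when $\bar\alpha$ is small. Split the product into independent blocks of length $n_0$ and a bounded remainder. ∎

**Lemma 7.2.** *Let $0<s_0<s$ and $\ell<\Gamma(s_0)$. The following hold for all $R\ge2$.*

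1. *For every unit vector $u$, with probability at least $cR^{-s}$ there is $n\le C\log R$ with $\|\Pi^\alpha_nu\|\ge Re^{\ell n}$.*
2. *Let $x_{n+1}=(M_n-\alpha_nI)x_n+e_n$, with $x_0$ and $(e_n)$ deterministic. With probability at least $cR^{-s}$ there is a multiple $n\le C\log R$ of $\tau$ with $\|x_n\|\ge Re^{\ell n}\|x_0\|$.*

*The constants do not depend on $u$, $x_0$ or $(e_n)$.*

*Proof.* Put $Q_n=e^{-\ell n}\Pi_n$ and $S=\sup_n\|Q_n\|$. Since $\ell<\Gamma(s_0)$, we have $\mathbb ES^{s_0}=\infty$. Therefore
$$\limsup_{r\to\infty}r^s\,\mathbb P(S>r)=\infty.\tag{7}$$

We first pass from the operator norm to a given vector $u$. Let $E_k$ be the span of the supports of $\Pi_0u,\dots,\Pi_ku$. These spaces increase strictly until they become invariant, so $E_{d-1}=\mathbb R^d$ by (A3). Thus $\sum_{k<d}\mathbb E\langle v,Q_ku\rangle^2>0$ for all unit $u,v$. Compactness and boundedness give $c_1>0$ with
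$$\sum_{k<d}\mathbb P\big(|\langle v,Q_ku\rangle|\ge c_1\big)\ge c_1\qquad\text{for all unit }u,v.\tag{8}$$

Fix $r$ and $N$. For $k<d$, let $B_k$ be the event that both of the following occur:

- The discounted product started at step $k$ exceeds $r$ in norm within $N$ steps.
- Its top right singular vector $v$, at the first such time, satisfies $|\langle v,Q_ku\rangle|\ge c_1$.

That product is independent of $Q_k$, and its law does not depend on $k$. Hence (8) gives
$$\sum_{k<d}\mathbb P(B_k)\ge c_1\,\mathbb P\Big(\max_{n\le N}\|Q_n\|>r\Big).$$
On each $B_k$ we have $\max_{n\le N+d}\|Q_nu\|\ge c_1r$. By (7), we can choose $r$ and then $N$ so that $R_0=c_1r/2\ge2$ and
$$\inf_{\|u\|=1}\mathbb P\Big(\max_{n\le N+d}\|Q_nu\|\ge2R_0\Big)\ge R_0^{-s}.$$

For small $\bar\alpha$ we have $\|e^{-\ell n}\Pi^\alpha_n-Q_n\|\le1$ for all $n\le N+d$. From any vector and any starting time, the discounted perturbed product therefore gains a factor $R_0$ within $N+d$ steps with probability at least $R_0^{-s}$. Apply this $\lceil\log R/\log R_0\rceil$ times, using the strong Markov property. This proves part 1.

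For part 2, resample $M_0$. The inputs $e_n$ cancel in the difference of the two copies. That difference equals $(M_0-M_0')x_0$ after one step and then follows the homogeneous recursion. By (6) and part 1, for any fixed $C'$, it reaches norm $C'Re^{\ell n}\|x_0\|$ at some $n\le C\log R$ with probability at least $cR^{-s}$.

Waiting until the next multiple of $\tau$ costs a constant factor, by (A1). For $C'$ large enough, one of the two copies then has the required norm. ∎

### 7.2 Upper bounds

*Proof of the upper bound in Theorem 4.1.* Take $s\in(s_*,1]$ and $\theta>\max\{\Gamma(s),-\beta/\tau\}$. Let $\Pi^i_{k,t}$ be the product of the matrices $M^i_n-\alpha_nI$ over $k\le n<t$. Then
$$x^i_t=\Pi^i_{0,t}x^i_0+\sum_{k<t}\alpha_k\Pi^i_{k+1,t}c^i_k,\tag{9}$$
and $\Pi^i_{k+1,t}$ is independent of $c^i_k$. With maxima taken over exchange times $t\le T$, define
$$U=\max_{t,i}e^{-s\theta t}\,\mathbb E\|x^i_t\|^s,\qquad V=\max_te^{-s\theta t}\,\mathbb E\|\tilde x_t\|^s .$$

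The function $\|\cdot\|^s$ is subadditive, so (2) gives $e^{-s\theta t}\mathbb E\|c^i_t\|^s\le V+p^{1-s}U$. Apply Lemma 7.1 to (9) with a rate strictly between $\Gamma(s)$ and $\theta$, and unroll (3) using (4). Summing the geometric series yields
$$U\le C\|X_0\|^s+C\alpha^s\big(V+p^{1-s}U\big),\qquad V\le\|X_0\|^s+Cp^{1-s}U.\tag{10}$$

Now $\alpha^sp^{1-s}\le p^{1-s/s_*}\to0$. For large $p$, both $U$ and $V$ are therefore bounded uniformly in $T$. Markov's inequality and the Borel–Cantelli lemma give $\limsup_t t^{-1}\log\|X_t\|\le\theta$. By continuity of $\Gamma$, we may take $\theta$ arbitrarily close to $\max\{\Gamma(s_*),-\beta/\tau\}$. ∎

*Proof of Theorem 4.3.* Choose $0<s<\min(\kappa,1)$ and $\max\{\Gamma(s),-\beta/\tau\}<\theta<0$. In each coordinate, at least half of the workers are as large as the median in absolute value. Hence
$$\|\operatorname{med}(x^1,\dots,x^p)\|^s\le\frac{2d}p\sum_i\|x^i\|^s .$$
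Since $c^i_t=\tilde x_t$, the inequalities (10) become
$$U\le C\|X_0\|^s+C\alpha^sV,\qquad V\le\|X_0\|^s+CU.$$
As $\alpha\to0$, the same conclusion follows, with $\theta<0$. ∎

### 7.3 One cycle of amplification

Solving (1) for $c^i_t$ and using (A1) gives, at every exchange time,
$$\alpha\|c^i_t\|\le C\max\big(\|x^i_t\|,\|x^i_{t+\tau}\|\big).\tag{11}$$

**Lemma 7.3.** *Let $\ell<\Gamma(s_*)$. There is $\varepsilon_0>0$ such that the following holds for all large $p$, either reading rule, every master (5) and every initial state with $m_0>0$. With probability at least $1-p^{-\varepsilon_0}$, there is an exchange time $0<t\le C\log p$ with*
$$m_t\ge p^{\varepsilon_0}e^{\ell t}m_0 .$$

The class (5) is preserved when we condition on the past up to an exchange time and restart the clock. The lemma can therefore be applied at stopping times.

*Proof.* Condition on the master's independent randomness and rescale so that $m_0=1$. Call an exchange time *$r$-seeded* if at least $p/6$ workers have norm at least $r$ at that time.

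**Step 1: one worker seeds many.** Choose $j$ with $\|x^j_0\|=1$ and resample $M^j_0$. Let $\Delta$ denote the difference between the two copies. At time $\tau$ they differ only in worker $j$. Put $v=\Delta x^j_\tau$. By (6) and (A1), $\|v\|\ge c$ with probability at least $c_0$.

The weights $w_{k,\tau}$ and the vector $Z_\tau$ are the same in both copies. Thus
$$\Delta\tilde x_{2\tau}=w_{j,\tau}v.\tag{12}$$
We compare the values read by worker $i$.

- In the synchronous scheme, $\Delta c^i_{2\tau}=w_{j,\tau}v$ for every $i$.
- In the round-robin scheme with $i>j$, we have $\Delta c^i_\tau=w_{ij}v$.
- In the round-robin scheme with $i\le j$, the workers $k<i$ are still unaffected at time $2\tau$. Hence $\Delta c^i_{2\tau}=(1-\sum_{k<i}w_{ik})w_{j,\tau}v$.

When $\|v\|\ge c$, every worker therefore reads a value of norm at least $c/p$, in one of the copies, at time $\tau$ or $2\tau$. By (11), it has norm at least $c\alpha/p$ in that copy at time $\tau$, $2\tau$ or $3\tau$. There are six pairs of a copy and a time, so one pair accounts for at least $p/6$ workers. Consequently, with probability at least $c_0/2$, one of these three times is $(c\alpha/p)$-seeded in the original system.

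**Step 2: seeding with high probability.** At any exchange time $t$, one of two alternatives holds.

- If $\|\tilde x_t\|\le2m_t/(1-\beta)$, the input $\alpha c^i_t$ is $O(\alpha m_t)$. Then (A1) gives $m_{t+\tau}\ge c\,m_t$.
- Otherwise (2) and (4) give $\|c^i_t\|\ge m_t$ for every $i$. By (11), time $t$ or time $t+\tau$ is $(c\alpha m_t)$-seeded.

Let $c_2\in(0,1)$ be smaller than the constants $c$ in these alternatives and in the conclusion of Step 1. For a small $\delta>0$, to be fixed below, put
$$N=\lfloor\delta\log p\rfloor,\qquad r=c_2^{3N+1}\alpha/p .$$
Let $\sigma$ be the first $r$-seeded time. For $k<N$, on the event $\{\sigma>3\tau k\}$, the alternatives give $m_{3\tau k}\ge c_2^{3k}$ by induction. Step 1 then applies at time $3\tau k$. It follows that, for large $p$,
$$\mathbb P(\sigma>3\tau N)\le(1-c_0/2)^N\le p^{-c\delta},\qquad p^{-1-a-C\delta}\le r\le1,$$
with $c,C$ independent of $\delta$.

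By continuity, choose $s_0<s<s_*$ with $\ell<\Gamma(s_0)$, and put $R=p^{(1-\delta)/s}$. Since $1/s>1+a$, we can fix $\delta$ so small that for large $p$
$$\tfrac12Rr\,e^{-3\tau N|\ell|}\ge p^\delta.\tag{13}$$

**Step 3: growth against a prescribed center.** On $\{\sigma\le3\tau N\}$, condition on the past and count time $n$ from $\sigma$. Let $T=O(\log p)$ be a multiple of $\tau$ that bounds the time in Lemma 7.2(2).

For a deterministic sequence $z=(z_0,z_\tau,\dots,z_T)$, let $x^i_n(z)$ solve (1) and (2) with $\tilde x_n$ replaced by $z_n$. The starting points and the mini-batches are unchanged.

The trajectory $x^i(z)$ depends only on the mini-batches of workers $1,\dots,i$. Given those of workers $1,\dots,i-1$, the input to worker $i$ is deterministic. By Lemma 7.2(2), each seeded worker therefore has conditional probability at least $cR^{-s}=cp^{\delta-1}$ of satisfying
$$\|x^i_n(z)\|\ge Rr\,e^{\ell n}\quad\text{at some exchange time }n\le T.\tag{14}$$
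Revealing the workers in order shows that (14) fails for all $i$ with probability at most $\exp(-cp^\delta)$.

**Step 4: growth against every center.** Let $\mathcal E$ be the event that the true system satisfies $m_n<\frac12Rr\,e^{\ell n}$ at all exchange times $n\le T+\tau$. On $\mathcal E$, inequality (11) with $i=1$ gives $\|\tilde x_n\|\le p^K$ for all $n\le T$, where $K$ is a constant.

For any two sequences $z,z'$, induction in (1) and (2) gives
$$\max_i\|x^i_n(z)-x^i_n(z')\|\le(L+3)^n\max_k\|z_k-z'_k\|.$$
We have $T=O(\log p)$ and $Rr\ge1$. Hence there is a constant $K'$ such that the right side is at most $\frac12Rr\,e^{\ell n}$, for all $n\le T$, whenever $\max_k\|z_k-z'_k\|\le p^{-K'}$.

The sequences bounded by $p^K$ have a $p^{-K'}$-net with at most
$$(3p^{K+K'})^{d(T/\tau+1)}\le\exp(C\log^2p)$$
elements. On $\mathcal E$, the net point nearest to the true center trajectory violates (14) for every $i$. A union bound gives
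$$\mathbb P(\mathcal E)\le\exp\big(C\log^2p-cp^\delta\big).$$

Outside $\mathcal E$, return to the original clock. By (13), $m_{\sigma+n}\ge p^\delta e^{\ell(\sigma+n)}$ for some $n\le T+\tau$. The time $\sigma+n$ is positive because $m_0=1$. Adding the failure probabilities of Steps 2 and 4 proves the lemma for small $\varepsilon_0$. ∎

### 7.4 Lower bounds

*Proof of Theorem 4.2.* Put $\varepsilon=\varepsilon_0/3$. Apply Lemma 7.3 a total of $\lceil p^\varepsilon\rceil$ times, restarting at each success. All applications succeed with probability at least
$$1-\lceil p^\varepsilon\rceil p^{-3\varepsilon}\ge1-p^{-\varepsilon}.$$
Each lasts at least one step and increases $e^{-\ell t}m_t$. ∎

*Proof of the lower bounds in Theorem 4.1.* For the master (3) we have the deterministic bounds
$$c\|X_t\|\le\|X_{t+\tau}\|\le C\|X_t\|,\qquad\max(m_t,m_{t+\tau})\ge c\alpha\|X_t\|.\tag{15}$$
The upper bound is immediate, and the last inequality follows from (11) with $i=1$.

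For the first inequality, suppose that $m_t\ge(1-\beta)\|X_t\|/2$. Then the largest worker keeps a constant fraction of its norm, because $\alpha$ is small. In the opposite case $\|\tilde x_t\|=\|X_t\|$, and (3) and (4) give $\|\tilde x_{t+\tau}\|\ge(1-\beta)\|X_t\|/2$.

Let $\ell=\Gamma(s_*)-\varepsilon$, and let $T=O(\log p)$ be a multiple of $\tau$ bounding the time in Lemma 7.3. By (15) there is a first time $T_0\in\{0,\tau\}$ with $m_{T_0}>0$. Given $T_k$, apply the lemma from that time and define $T_{k+1}$ as follows.

- On success, $T_{k+1}$ is the first successful time. The quantity $\log m_t-\ell t$ increases by at least $\varepsilon_0\log p$.
- On failure, $T_{k+1}$ is the first of $T_k+T$ and $T_k+T+\tau$ at which $m_t\ge c\alpha\|X_{T_k+T}\|$. By (15) such a time exists, and $\log m_t-\ell t$ decreases by at most $C\log p$.

Each attempt fails with conditional probability at most $p^{-\varepsilon_0}$. By the strong law for bounded martingale differences, the upper frequency of failures is almost surely at most $p^{-\varepsilon_0}$. For large $p$ it follows that
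$$\log m_{T_k}-\ell T_k\to\infty .$$
The gaps $T_{k+1}-T_k$ are bounded, so (15) gives $\liminf_t t^{-1}\log\|X_t\|\ge\ell$.

Finally, the resampling identity (12) shows that $\|\tilde x_{T_k+2\tau}\|\ge c\,m_{T_k}/p$ has conditional probability at least $c_0/2$, given the past at $T_k$. This event is determined by time $T_{k+2}$. By the conditional Borel–Cantelli lemma it occurs for infinitely many even $k$. This proves the statement about the center. ∎

*Proof of Corollary 4.1.* Take $x^*=0$, and fix $p$ so large that the linearized system $\bar X_t$ has a positive lower growth rate in Theorem 4.1.

By (15), $t^{-1}\log\|\bar X_t\|$ is bounded when $\|\bar X_0\|=1$. Fatou's lemma then gives, for each unit initial state, an exchange time $t$ with $\mathbb E\log\|\bar X_t\|>2$. This expectation is continuous in the initial state. By compactness, $t$ can be chosen as a measurable function of the initial direction, bounded by some $t_1$.

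Over $t_1$ steps the true and linearized trajectories differ by $O(\|X_0\|^2)$, while $\|\bar X_t\|\ge c^{t_1}\|X_0\|$. For $X_0\ne0$ in a small enough ball, the logarithms of their norms therefore differ by at most $1$.

Restart at the chosen times. While the trajectory remains in the ball, $\log\|X\|$ has bounded increments with conditional mean at least $1$. By the martingale strong law, it almost surely leaves the ball. ∎

### 7.5 The stationary error

*Proof of Theorem 4.4.* Since $\kappa>1/2$, Section 7.2 shows that a fractional moment of the homogeneous matrix products decays exponentially. The backward series for the affine recursion therefore converges almost surely. It defines the unique stationary law, which attracts every initial state.

**Upper bound.** Start from $X_0=0$, and put
$$U=\max_{t\le T,\,i}\mathbb E\|x^i_t\|^s,\qquad V=\max_{t\le T}\mathbb E\|\tilde x_t\|^s .$$
Formula (9) holds with the input $\alpha\tilde x_k+\eta\xi^i_k$. Apply Lemma 7.1 with a negative rate, using subadditivity for $s\le1$ and Minkowski's inequality for $s>1$. This gives
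$$U\le C(1+\alpha^sV).$$

For $s\le1$, unrolling (3) gives $V\le Cp^{1-s}U$.

For $1<s\le2$, the spatial average $y_t=p^{-1}\sum_ix^i_t$ satisfies
$$y_{t+1}=(I-\eta A-\alpha I)y_t+\alpha\tilde x_t+\frac\eta p\sum_i\big[(A-H^i_t)x^i_t+\xi^i_t\big].$$
By symmetry, $\|I-\eta A\|^n=\|\mathbb E\Pi_n\|\le\mathbb E\|\Pi_n\|$. Hence $\|I-\eta A\|\le e^{\Gamma(1)}<1$.

Given the past, the terms in the last sum are independent and centered. For independent centered real variables and $1\le s\le2$, the inequality of [17] states that
$$\mathbb E\Big|\sum_iY_i\Big|^s\le2\sum_i\mathbb E|Y_i|^s .$$
Applied to each coordinate, it bounds the $s$-th moment of the noise term by $Cp^{1-s}(1+U)$. The center is a convex combination of $0$ and past values of $y_t$, so
$$V\le C\alpha^sV+Cp^{1-s}(1+U).$$

In both cases $\alpha^sp^{1-s}\le p^{1-2s}\to0$. Thus, uniformly in $T$,
$$U\le C,\qquad V\le Cp^{1-s}.\tag{16}$$
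These bounds pass to the stationary law by Fatou's lemma. This proves part 1. Markov's inequality with $s$ close to $\kappa$ gives the first claim of part 2.

**Lower bound.** Work with stationary processes indexed by $t\in\mathbb Z$. Let $\hat x^i_t$ be the stationary uncoupled *SGD* process driven by the data of worker $i$. These $p$ processes are independent.

Their common marginal law is not a point mass. A point mass at $x$ would require $Hx=\xi$ almost surely. Taking expectations would give $x=0$, and hence $\xi=0$ almost surely.

Take two independent samples from this law and drive them with the same future data. With probability at least $c$ they start at distance at least $c$. Fix $s'>\kappa$. By Lemma 7.2(1) with $\ell=0$, their distance reaches $2R$ within $C\log R$ steps with probability at least $cR^{-s'}$. Each trajectory is stationary, so a union bound gives
$$\mathbb P\big(\|\hat x^i_t\|\ge R\big)\ge cR^{-s'}/\log R .$$
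Put $R=p^{1/\kappa-\varepsilon/2}$. We may assume that $\varepsilon$ is small. Taking $s'$ close to $\kappa$ and using independence, we find that $\max_i\|\hat x^i_t\|\ge R$ with probability tending to one.

Next, the difference $D^i_t=x^i_t-\hat x^i_t$ satisfies
$$D^i_{t+1}=M^i_tD^i_t+\alpha(\tilde x_t-x^i_t).$$
For $1/2<s<\kappa$, Lemma 7.1 and (16) give $\mathbb E\|D^i_t\|^s\le Cp^{-\nu}$, where $\nu=\min(s,2s-1)$. Therefore
$$\mathbb P\Big(\max_i\|D^i_t\|\ge R/2\Big)\le Cp^{\,1-\nu-s/\kappa+s\varepsilon/2}.$$
This tends to zero when $s$ is close to $\kappa$ and $\varepsilon$ is small. Hence $m_t\ge R/2$ with probability tending to one.

On this event, condition on $X_t$ and resample the step-$t$ data of a worker $j$ of largest norm. This changes $\tilde x_{t+2}$ by
$$\frac\beta p\big[(M-M')x^j_t+\eta(\xi-\xi')\big].$$
By (6) and the boundedness of $\xi$, the change has norm at least $cR/p$ with probability at least $c_0$. It follows that
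$$\mathbb P\big(\|\tilde x_{t+2}\|\ge cR/p\big)\ge c_0/2-o(1).$$
Since $cR/p\ge p^{1/\kappa-1-\varepsilon}$ for large $p$, the proof is complete. ∎
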